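# On the Cost of Verifying the Recovery Limit of Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonal matching pursuit (OMP) recovers every $K$-sparse signal in $K$ iterations if the sensing matrix satisfies the sharp bound $\delta_{K+1}<1/\sqrt{K+1}$. Checking this bound directly means testing $\binom{n}{K+1}$ submatrices. In this paper, we show that the guarantee is much cheaper to verify than its hypothesis. We give a deterministic test with $n^{O(\sqrt K)}$ operations that accepts every matrix satisfying the bound, and accepts only matrices for which OMP recovers all $K$-sparse signals. Under the Strongish Planted Clique Hypothesis, the exponent $\sqrt K$ is optimal up to a constant, while deciding either the bound or the success of OMP requires an exponent of order $K$. For $\delta_{K+1}<\kappa/\sqrt K$ with any fixed $\kappa<1$, we give a polynomial-time test.**

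***Index Terms*—Compressed sensing, orthogonal matching pursuit (OMP), restricted isometry property (RIP), verifiable condition, planted clique.**

## I. Introduction

### A. Verifying Orthogonal Matching Pursuit

Let $\Phi\in\mathbb R^{m\times n}$ and $2\le K<n$. The OMP algorithm estimates a $K$-sparse vector $x$ from $y=\Phi x$. Each iteration selects a column whose correlation with the residual is largest in magnitude, fits $y$ by least squares on the selected columns, and updates the residual. The algorithm stops if the residual vanishes. We call $\Phi$ *$K$-exact* if OMP recovers every $K$-sparse vector within $K$ iterations, however ties are broken.

Sufficient conditions for $K$-exactness are usually stated through the isometry constant

$$\delta_{K+1}=\max_{|U|=K+1}\|\Phi_U'\Phi_U-I\|.$$

Davenport and Wakin [2] proved that $\delta_{K+1}<1/(3\sqrt K)$ suffices. Wang and Shim [1] and Mo and Shen [3] raised the bound to $1/(\sqrt K+1)$. Mo [4] then showed that

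$$\delta_{K+1}<\frac1{\sqrt{K+1}}\tag{1}$$

implies $K$-exactness, and that equality does not.

As noted in [1, Sec. I-C], such a condition is difficult to observe directly, because it involves all submatrices of the given size. Indeed, testing the RIP is NP-hard [6], [7]. A user of OMP, however, only needs to know that recovery will succeed. This raises the following question: *if a matrix satisfies the recovery bound, how much computation is needed to confirm that OMP works on it?*

We define a *verifier for the bound $\beta(K)$* to be an algorithm that, on input $(\Phi,K)$,

- accepts whenever $\delta_{K+1}<\beta(K)$, and
- accepts only if $\Phi$ is $K$-exact.

The second requirement applies to every input, so an acceptance can be trusted with no prior knowledge of $\Phi$. We count arithmetic operations and comparisons after $\Phi'\Phi$ has been formed. For rational input, our tests are exact and use numbers of polynomial length.

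For unit-norm columns, Tropp's cumulative coherence test [5] is a verifier for $1/(2\sqrt K)$, about half of the limit (1). To our knowledge, no verifier for the bounds of [1] or [4] with exponent $o(K)$ was known. Our main result is the following.

*Theorem 1 (Verification at the recovery limit):* The bound $1/\sqrt{K+1}$ has a deterministic verifier that uses $n^{O(\sqrt K)}$ operations. For $K\ge1296$, it uses $O(n^{7\sqrt K})$ operations.

Since (1) is sharp, it may seem to leave no room for approximation. The proof rests on the observation that the sharpness comes from a quantity that can be maximized by sorting. The quantities that are hard to optimize are bounded by (1) about $\sqrt K$ times more tightly than recovery requires.

### B. The Sharpness of the Exponent

The *Strongish Planted Clique Hypothesis* (SPCH) of Manurangsi, Rubinstein and Schramm [10] asserts the following for some $\alpha\in(0,1/2)$. No algorithm running in time $\nu^{o(\log\nu)}$ distinguishes the random graph $\mathcal G(\nu,1/2)$ from the same graph with a planted clique of size $\lceil\nu^\alpha\rceil$, with error probability at most $1/3$ in each case.

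In the next theorem, the inputs are rational matrices with $m<n$, the function $f$ is any computable function, and running times may include a fixed polynomial in the input length.

*Theorem 2 (Optimality of the exponent):* Assume SPCH.

1. No verifier for the bound $1/\sqrt{K+1}$ runs in time $f(K)\,n^{o(\sqrt K)}$.
2. Neither condition (1) nor $K$-exactness can be decided in time $f(K)\,n^{o(K)}$.

Thus two properties that each need an exponent of order $K$ have between them a property that needs only $\sqrt K$, and no intermediate property does better.

### C. Polynomial-Time Verification below the Limit

Slightly below the limit, a simpler test is available. Let $E=\Phi'\Phi-I$. For an integer $1\le s\le K-1$, define

$$\gamma_s=\max\frac{\|(Ev)_T\|_2}{\|v\|_2},\qquad v=se_j+z,\tag{2}$$

where the maximum is over sets $T$ of size $K$, indices $j\notin T$, and integer vectors $z$ supported in $T$ with $\|z\|_1=s$. Clearly, $\gamma_s\le\delta_{K+1}$.

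*Theorem 3 (Computable recovery bounds):* The number $\gamma_s^2$ can be computed with $O(n^{s+2})$ operations, and $\Phi$ is $K$-exact if

$$\gamma_s<\sqrt{\frac{s}{(s+1)K}}.\tag{3}$$

For fixed $\kappa\in(0,1)$, take $s=\lceil\kappa^2/(1-\kappa^2)\rceil$. For all $K>s$, this gives a verifier for $\kappa/\sqrt K$ whose exponent does not depend on $K$. The following example shows that (3) is sharp for every $s$ and $K$.

*Example 1 (OMP may fail under equality in (3)):* Let $n=K+1$, $b=1/(K(s+1))$, and

$$E=b\begin{pmatrix}-J&s\mathbf 1\\ s\mathbf 1'&s\end{pmatrix},$$

where $J$ is the $K\times K$ all-ones matrix. Since $(1-Kb)(1+sb)>Ks^2b^2$, the matrix $I+E$ is positive definite and hence equals $\Phi'\Phi$ for some $\Phi$. For $x=(1,\dots,1,0)'$, all $K+1$ correlations equal $s/(s+1)$, so OMP may select a wrong index.

Now take $v$ as in (2). Let $t$ be its last entry and $a$ the sum of its other entries. If $t\ne0$, then $a^2+st^2\le s\|v\|_2^2$, and

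$$\|Ev\|_2^2\le Kb^2\left[(st-a)^2+s(a+t)^2\right]=b(a^2+st^2)\le sb\|v\|_2^2 .$$

If $t=0$, then $j\le K$ and $a^2\le(s+1)\|v\|_2^2$. Using $K-1+s^2\le Ks$, we get

$$\|(Ev)_T\|_2^2=b^2a^2(K-1+s^2)\le sb\|v\|_2^2 .$$

Hence $\gamma_s^2\le sb=s/((s+1)K)$, and equality holds by Theorem 3.

## II. Proofs of the Theorems

### A. Notations

We write $G=\Phi'\Phi=I+E$ and

$$\delta=\frac1{\sqrt{K+1}}.$$

For a matrix $A$, $A'$ is the transpose, $\|A\|$ is the spectral norm, and $A_{ST}$ is the submatrix with rows in $S$ and columns in $T$. The indicator vector of $T$ is $\mathbf 1_T$. For any other vector $v$, $v_T$ is its restriction to $T$.

A *pair* $(T,j)$ consists of a set $T$ of $K$ indices and an index $j\notin T$. When $G_{TT}$ is invertible, we put $w=G_{TT}^{-1}G_{Tj}$.

### B. Proof of Theorem 1

We begin with Tropp's exact recovery condition and an elementary norm inequality.

*Lemma 4 (Exact recovery condition [5]):*

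1. Suppose that $G_{TT}$ is invertible and $\|w\|_1<1$ for every pair. Then, for every nonzero $K$-sparse $x$, each maximizer of $|(Gx)_i|$ lies in the support of $x$. Any matrix with this *first-iteration property* is $K$-exact.
2. If $G_{TT}$ is invertible and $\|w\|_1>1$ for some pair, then $\Phi$ is not $K$-exact.

*Proof:* For $j$ outside the support of $x$, choose a pair $(T,j)$ with $T$ containing the support. Then $|(Gx)_j|=|w'G_{TT}x_T|<\|(Gx)_T\|_\infty$. Later iterations reduce to the first one, since the residual remains a measurement of a vector supported in the support of $x$, and no index is selected twice [1, Lemmas 6 and 7].

For the second claim, take $x_T=G_{TT}^{-1}\operatorname{sgn}(w)$, perturbed slightly to have $K$ nonzero entries. The first selection then lies outside $T$. ■

*Lemma 5:* Let $u\in\mathbb R^K$ and $K\ge r^2$. If $\|u_S\|_1\le a$ for all $S$ of size $r$, then $\|u\|_2\le a\sqrt K/r$.

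*Proof:* Let $t\le a/r$ be the $r$-th largest magnitude in $u$. Then $\sum_i(|u_i|-t)_+\le a-rt$. Hence $\|u\|_2\le t\sqrt K+a-rt\le a\sqrt K/r$. ■

For $K<1296$, the verifier checks (1) directly by testing whether every $\delta^2I-(E_{UU})^2$ with $|U|=K+1$ is positive definite. This is valid by [4] and takes $O(n^{K+1})=O(n^{37\sqrt K})$ operations. In the rest of this subsection, $K\ge1296$, so that $\delta<1/36$.

Fix an index $j$. All sets below avoid $j$, and $T$ ranges over sets of size $K$. Put

$$d=E_{jj},\quad g=Ee_j,\quad B=E+dI,\quad M=\operatorname{diag}(g)(E+2dI)\operatorname{diag}(g),$$

and define

$$\Delta(T)=\delta^2-d^2-\|g_T\|_2^2,\tag{4}$$

$$F(T)=g_T'B_{TT}g_T-d\,\Delta(T)=\mathbf 1_T'M\mathbf 1_T-d(\delta^2-d^2).\tag{5}$$

Let $T_0$ consist of $K$ indices $i\neq j$ with the largest $|g_i|$. Then $\Delta(T_0)\le\Delta(T)$ for all $T$. The verifier is given in Table I.

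**TABLE I.** The verifier accepts if all five conditions hold for every $j$.

| | Condition | Range |
|---|---|---|
| C0 | $\Delta(T_0)>0$ | |
| C1 | $\lVert E_{TS}\sigma\rVert_2^2\le36\delta^2$ | $\lvert S\rvert=36$, $\sigma\in\{\pm1\}^S$, $T\supset S$ |
| C2 | $(\sigma'B_{ST}g_T)^2\le36\delta^2\Delta(T)$ | as in C1 |
| C3 | $F(T_0)\ge-\delta\Delta(T_0)$ | |
| C4 | $(\mathbf 1_P-\mathbf 1_R)'M(\mathbf 1_T+\mathbf 1_{T_0})\ge-2\delta\Delta(T)$ | $P\subset T\setminus T_0$, $R\subset T_0\setminus T$, $\lvert P\rvert=\lvert R\rvert\le\lceil6\sqrt K\rceil$ |

We first show that these conditions can be checked without enumerating $T$. We next show that they follow from (1), and finally that they imply recovery.

*Lemma 6 (Cost):* Table I can be checked with $O(n^{7\sqrt K})$ operations.

*Proof:* Fix $(j,S,\sigma)$ in C1, or $(j,P,R)$ in C4. The condition then bounds a sum $\sum_{i\in T}c_i$ with known weights, where some indices are forced into $T$ or out of it. The worst $T$ is found by sorting.

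For fixed $(j,S,\sigma)$, condition C2 is an upper bound on

$$\Big(\sum_{i\in T}p_i\Big)^2+\sum_{i\in T}q_i,\qquad p_i=\sigma'B_{Si}\,g_i,\quad q_i=36\delta^2g_i^2.\tag{6}$$

Let $T^*\supset S$ maximize (6), and put $\tau=\sum_{i\in T^*}p_i$. Since $a^2\ge2\tau a-\tau^2$, every $T\supset S$ that maximizes $\sum_{i\in T}(2\tau p_i+q_i)$ also maximizes (6). The crossings of the lines $\tau\mapsto2\tau p_i+q_i$ divide the real axis into $O(n^2)$ intervals. One sort gives a set that is optimal throughout the closure of an interval. It therefore suffices to evaluate (6) on $O(n^2)$ sets.

There are $O(n^{37})$ triples $(j,S,\sigma)$, each costing $O(n^4)$ operations. The number of triples $(j,P,R)$ is at most

$$n\sum_{l\le\lceil6\sqrt K\rceil}\frac{n^lK^l}{(l!)^2}\le n^{6\sqrt K+2}e^{2\sqrt K},$$

and each costs $O(n^2)$ operations. Since $n>e^7$ and $\sqrt K\ge36$, the total is $O(n^{7\sqrt K})$. Comparisons involving $\delta$ can be made exactly by squaring. ■

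*Lemma 7 (The bound implies acceptance):* If (1) holds, then all conditions in Table I hold.

*Proof:* Let $U=T\cup\{j\}$ and $H=\delta^2I-(E_{UU})^2$. By (1), $0\prec H\preceq\delta^2I$. Direct calculation gives

$$H_{jj}=\Delta(T),\qquad H_{Tj}=-B_{TT}g_T,\qquad (HE_{UU})_{jj}=-F(T).$$

The first identity gives C0. Condition C1 follows from $\|E_{TS}\|\le\delta$. Condition C2 follows from the Cauchy–Schwarz inequality $(\sigma'H_{Sj})^2\le(\sigma'H_{SS}\sigma)H_{jj}$.

Since $H$ commutes with $E_{UU}$, both matrices $H(\delta I\pm E_{UU})$ are positive semidefinite. Their $(j,j)$ entries show that

$$|F(T)|\le\delta\Delta(T)\quad\text{for every }T,\tag{7}$$

which includes C3.

For C4, put $T_1=(T_0\setminus R)\cup P$ and $T_2=(T\setminus P)\cup R$. From (5),

$$2(\mathbf 1_P-\mathbf 1_R)'M(\mathbf 1_T+\mathbf 1_{T_0})=F(T_1)-F(T_0)+F(T)-F(T_2).\tag{8}$$

From (4), $\Delta(T_1)+\Delta(T_2)=\Delta(T_0)+\Delta(T)\le2\Delta(T)$. Applying (7) to the four terms, the right side of (8) is at least $-4\delta\Delta(T)$. ■

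*Lemma 8 (What acceptance certifies):* If the verifier accepts, then every pair satisfies $\Delta(T)>0$, $|d|<1/36$, and

$$\|E_{TT}\|\le\frac16,\qquad\|B_{TT}g_T\|_2^2\le\frac{\Delta(T)}{36},\qquad g_T'B_{TT}g_T\ge-\frac7{18}\Delta(T).\tag{9}$$

*Proof:* By C0, $\Delta(T)\ge\Delta(T_0)>0$, and so $|d|<\delta<1/36$.

For a unit vector $u$, C1 gives $\|(E_{TT}u)_S\|_1\le6\delta$ for all $S\subset T$ of size 36. Likewise, C2 gives $\|(B_{TT}g_T)_S\|_1\le6\delta\sqrt{\Delta(T)}$. Since $\delta\sqrt K<1$, Lemma 5 with $r=36$ yields the first two bounds in (9).

Suppose that $k=|T\setminus T_0|\ge1$, and let $l=\min\{k,\lceil6\sqrt K\rceil\}$. Then $k/l\le\sqrt K/6$. Choose $P\subset T\setminus T_0$ and $R\subset T_0\setminus T$ uniformly at random among subsets of size $l$. The mean of $\mathbf 1_P-\mathbf 1_R$ is $(l/k)(\mathbf 1_T-\mathbf 1_{T_0})$. Averaging C4, we obtain

$$F(T)-F(T_0)=(\mathbf 1_T-\mathbf 1_{T_0})'M(\mathbf 1_T+\mathbf 1_{T_0})\ge-\frac{2\delta k}{l}\Delta(T)\ge-\frac13\Delta(T).$$

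The resulting bound also holds for $T=T_0$. Combining it with C3 and (5) gives $g_T'B_{TT}g_T\ge-(1/3+2\delta)\Delta(T)$, which implies the third bound. ■

*Proof of Theorem 1:* By Lemmas 6 and 7, it remains to show that an accepted matrix is $K$-exact. Fix a pair and put $X=B_{TT}/(1-d)$. Then $G_{TT}=(1-d)(I+X)$, and Lemma 8 gives

$$\|X\|\le\frac{1/6+1/36}{35/36}=\frac15 .$$

In particular, $G_{TT}$ is invertible. For $\xi\ge-1/5$,

$$\frac1{(1+\xi)^2}=1-2\xi+\frac{3+2\xi}{(1+\xi)^2}\,\xi^2\le1-2\xi+5\xi^2.\tag{10}$$

Therefore,

$$\begin{aligned}
(1-d)^2\|w\|_2^2&\le\|g_T\|_2^2-2g_T'Xg_T+5\|Xg_T\|_2^2&&(11)\\
&\le\|g_T\|_2^2+\Big(\frac45+\frac{36}{245}\Big)\Delta(T)&&(12)\\
&<\delta^2-d^2,&&(13)
\end{aligned}$$

where (11) applies (10) to the eigenvalues of $X$, (12) is from Lemma 8, and (13) is from (4). Finally,

$$(1-d)^2-K(\delta^2-d^2)=(K+1)(d-\delta^2)^2\ge0 .$$

Hence $\|w\|_1^2\le K\|w\|_2^2<1$, and Lemma 4 completes the proof. ■

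### C. Proof of Theorem 2

We perturb a matrix that lies exactly at the recovery limit. Let $N>K\ge63$, so that $\delta\le1/8$. Let $0<\eta<1$, and let $W$ be a symmetric $N\times N$ matrix with $\|W\|\le1/2$, both rational. Put

$$E=\begin{pmatrix}\mu I+\delta^4J-W&(1-\eta)\delta^2\mathbf 1\\(1-\eta)\delta^2\mathbf 1'&\delta^2\end{pmatrix},\qquad\mu=-\delta^2-K\delta^4,\tag{14}$$

where $J$ is the $N\times N$ all-ones matrix. Note that $|\mu|\le2\delta^2$. We denote the last index by $*$. For subsets $T,U$ of $\{1,\dots,N\}$ of sizes $K$ and $K+1$, define

$$c=K\delta^2=1-\delta^2,\qquad a(T)=\frac{\mathbf 1_T'W\mathbf 1_T}{K},\qquad\omega=\eta\delta+\max_U\|W_{UU}\|.$$

*Lemma 9 (Perturbation at the limit):* The matrix $I+E$ is positive definite. If $\Phi'\Phi=I+E$, then the following hold.

1. If $a(T)>c\eta$ for some $T$, then $\|w\|_1>1$ for the pair $(T,*)$.
2. If $\omega\le\delta/8$, then for some $\theta\in[0,2\omega^2/\delta]$,
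$$\delta_{K+1}=\delta-c\eta\delta+\max_T\frac{|a(T)|+\delta a(T)}2+\theta.\tag{15}$$
3. If $\omega\le\delta/8$ and $a(T)+3\omega^2\le c\eta$ for all $T$, then $\|w\|_1<1$ for every pair.

*Proof:* The Schur complement of the last entry of $I+E$ is at least $(1+\mu)I-W\succ0$. Below, $u=\mathbf 1_T/\sqrt K$, restricted to the coordinates under consideration.

1) We have $u'G_{TT}u=c-a(T)>0$. By the Cauchy–Schwarz inequality,

$$\|w\|_1\ge\sqrt K\,u'w=(1-\eta)c\,u'G_{TT}^{-1}u\ge\frac{(1-\eta)c}{c-a(T)}>1 .$$

2) Let $U=T\cup\{*\}$, and let $E^0$ be the value of $E_{UU}$ at $W=0$, $\eta=0$. Then $\|E_{UU}-E^0\|\le\omega$. On the span of $u$ and $e_*$, the matrix $E^0$ acts as

$$\delta\begin{pmatrix}-\delta&\sqrt c\\\sqrt c&\delta\end{pmatrix}.$$

It has eigenvalues $\pm\delta$ with unit eigenvectors

$$v_\pm=\sqrt{\frac{1\mp\delta}2}\,u\pm\sqrt{\frac{1\pm\delta}2}\,e_*,$$

and its other eigenvalues equal $\mu$. Consequently,

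$$\lambda_\pm:=v_\pm'(\pm E_{UU})v_\pm=\delta-c\eta\delta\mp\frac{1\mp\delta}2\,a(T),\qquad\lambda_\pm\ge\delta-\omega.$$

Decompose $\pm E_{UU}$ along $v_\pm$ and its orthogonal complement. The off-diagonal block has norm at most $\omega$. The eigenvalues of the complementary block are at most $2\delta^2+\omega\le\lambda_\pm-\delta/2$. Completing the square shows that the largest eigenvalue of $\pm E_{UU}$ lies in $[\lambda_\pm,\lambda_\pm+2\omega^2/\delta]$.

A set $U$ that avoids $*$ has $\|E_{UU}\|\le2\delta^2+\omega$, which is smaller. This proves (15).

3) For a pair $(T,*)$, put $X=G_{TT}/c-I$. Then $\|X\|\le(\delta^2+\omega)/c\le1/5$ and $Xu=-W_{TT}u/c$. Also $\sqrt K\,w=(1-\eta)(I+X)^{-1}u$. From (10),

$$K\|w\|_2^2\le(1-\eta)^2\Big(1+\frac{2a(T)}c+\frac{5\omega^2}{c^2}\Big)\le(1-\eta)^2(1+2\eta)<1 .$$

Now consider a pair with $j\ne*$, where $T$ may contain $*$. We have $\|G_{Tj}\|_2\le\delta^2+\sqrt K\delta^4+\omega\le\delta/2$ and $\|E_{TT}\|\le\delta+\omega\le1/4$. Thus $\|w\|_1\le\frac23\delta\sqrt K<1$. ■

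A rational $\Phi$ with this Gram matrix can be constructed in polynomial time. Compute a rational factorization $I+E=L\Lambda L'$ with $\Lambda$ diagonal. Then write each diagonal entry $p/q=pq/q^2$ as a sum of rational squares, using the binary expansion of $pq$.

To obtain $m<n$, take the direct sum with $[I\;\;Q]$, where $Q$ is an orthogonal Hadamard matrix. Let its order be the least power of 4 exceeding both $K^8$ and the current number of rows. The added block is rational and has isometry constant at most $K^{-3}$, so it satisfies the hypothesis of Lemma 4(1). The isometry constant of a direct sum is the larger of the two constants. The first-iteration property passes to direct sums, and a pair with $\|w\|_1>1$ persists. Hence the padding preserves (15) and both conclusions about $K$-exactness, and $n$ is polynomial in the input length.

*Lemma 10 (Reduction from graphs):* Given a graph on $N>K\ge63$ vertices, let $D$ be the largest average degree of a $K$-vertex subgraph. For rational $t\in[1,K^2]$, one can construct in polynomial time a rational $\Phi$ with $m<n$ such that

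1. $\Phi$ is $K$-exact if $D\le ct-1/K$, and is not $K$-exact if $D>ct$;
2. (1) holds if $D\le2\delta(1-\delta)t-1/K$, and fails if $D\ge2\delta(1-\delta)t$.

*Proof:* Let $A$ be the adjacency matrix and $\rho=1/(NK^7)$. Take $W=\rho A$ and $\eta=\rho t$ in (14). Then $a(T)\ge0$, $\max_Ta(T)=\rho D$, and $\omega\le\rho K^2\le\delta/8$. Both $3\omega^2$ and $2\omega^2/\delta$ are less than $\rho/K^2$.

The first claim follows from Lemmas 4 and 9. The second follows because (15) becomes

$$\delta_{K+1}-\delta=\frac{\rho(1+\delta)}2\big[D-2\delta(1-\delta)t\big]+\theta,\qquad0\le\theta<\frac{\rho}{K^2}.\qquad■$$

We also use the following result on randomized graph products.

*Lemma 11 (Lemmas 4 and 5 in [10]):* Let $\alpha\in(0,1)$, $\ell\ge K\ge20$, $K\ell\le\nu^{0.99\alpha}$, and $N=\lceil10K\nu^{(1-\alpha)\ell}\rceil$. The randomized graph product maps a $\nu$-vertex graph to an $N$-vertex graph, in time polynomial in $\nu$ and $N$, with these properties.

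- If the input has a clique of size $\lceil\nu^\alpha\rceil$, then with probability at least $0.9$ the output has a $K$-clique.
- If the input is $\mathcal G(\nu,1/2)$, then with probability at least $0.9$ the output has $D\le2\cdot10^7\log\nu/(\ell\alpha^2)$.

*Proof of Theorem 2:* 1) Take $t=K-1$ in Lemma 10. If the graph has a $K$-clique, then $D=K-1>ct$, so any verifier rejects. For $K\ge63$, we have $2\delta(1-\delta)(K-1)\ge\sqrt K+1$. Thus $D\le\sqrt K$ implies (1), and any verifier accepts.

Suppose that a verifier runs in time $f(K)n^{o(\sqrt K)}$. Let $K=K(\nu)$ tend to infinity slowly enough that $K\le\log\log\nu$ and $f(K)\le\nu$. Apply Lemma 11 with

$$\ell=\left\lceil\frac{2\cdot10^7\log\nu}{\alpha^2\sqrt K}\right\rceil,$$

and then apply Lemma 10. The verifier detects the planted clique with error probability at most $0.1$. Since $n=N^{O(1)}=\nu^{O(\log\nu/\sqrt K)}$, the total time is $\nu^{o(\log\nu)}$. This contradicts SPCH.

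2) A graph with a $K$-clique has $D=K-1$, and any other graph has $D\le K-1-2/K$. Choose $t$ so that $ct$, or respectively $2\delta(1-\delta)t$, lies in $[K-1-1/K,\,K-1)$. By Lemma 10, deciding $K$-exactness, or respectively (1), decides whether there is a $K$-clique. Under SPCH, this is impossible in time $f(K)N^{o(K)}$ [10, Theorem 3]. ■

### D. Proof of Theorem 3

There are at most $n(4n)^s/s!$ choices of $(j,z)$ in (2). For each, the best $T$ is obtained by completing the support of $z$ with the largest remaining entries of $|Ev|$, excluding $j$. With linear-time selection, this costs $O(sn)$ operations. The total is $O(n^{s+2})$, with an absolute implied constant.

The recovery claim uses a rounding lemma.

*Lemma 12 (Unbiased rounding):* Let $u\in\mathbb R^K$ with $\|u\|_1=1$, and let $1\le s\le K-1$. There is a random integer vector $z$ with $\|z\|_1=s$, $\mathbb Ez=su$, and

$$s^2+\mathbb E\|z\|_2^2\le Ks(s+1)\|u\|_2^2.\tag{16}$$

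*Proof:* Partition $[0,s)$ into half-open intervals of lengths $p_i=s|u_i|$. Let $\xi$ be uniform on $[0,1)$. Let $|z_i|$ be the number of points of $\xi+\mathbb Z$ in the $i$-th interval, and give $z_i$ the sign of $u_i$. Then $\|z\|_1=s$, $\mathbb Ez=su$, and $|z_i|\in\{\lfloor p_i\rfloor,\lceil p_i\rceil\}$.

For integers $k\ge0$, we have $k^2=k+2\sum_{l\ge1}(k-l)_+$. The right side is affine between consecutive integers. With $h_i=(p_i-1)_+$, it follows that

$$\mathbb Ez_i^2=p_i+2\sum_{l\ge1}(p_i-l)_+\le p_i+2h_i+h_i^2\le p_i+K\Big(p_i-\frac sK\Big)^2.$$

The last step holds because $p_i-s/K\ge h_i+1/K$ whenever $h_i>0$. Summing over $i$ gives $s^2+\mathbb E\|z\|_2^2\le s+Ks^2\|u\|_2^2$. Since $1\le K\|u\|_2^2$, we obtain (16). ■

*Proof of Theorem 3:* Suppose that $\Phi$ is not $K$-exact. By Lemma 4, some pair has singular $G_{TT}$ or $\|w\|_1\ge1$. In either case, there are $\tau\in[0,1]$ and a vector $u$ supported in $T$ with $\|u\|_1=1$ and $G_{TT}u_T=\tau G_{Tj}$. Equivalently,

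$$\big(E(\tau e_j-u)\big)_T=u_T.\tag{17}$$

Take $z$ from Lemma 12 and a random sign $\varepsilon$ with mean $\tau$. Up to sign, $v=\varepsilon se_j-z$ is one of the vectors in (2). By (17), the mean of $(Ev)_T$ is $su_T$. Jensen's inequality and (16) give

$$s^2\|u\|_2^2\le\mathbb E\|(Ev)_T\|_2^2\le\gamma_s^2\big(s^2+\mathbb E\|z\|_2^2\big)\le\gamma_s^2Ks(s+1)\|u\|_2^2 .$$

Hence (3) fails. ■

## III. Discussions

In this section, we apply the results to the two bounds in [1], and then compare our tests with earlier ones.

### A. Revisiting the Wang–Shim Bound

The paper [1] derives both $1/(2\sqrt K)$ and $1/(\sqrt K+1)$, and explains the factor of about two between them through the proofs. The two bounds also differ in their cost of verification.

By Theorem 3 with $s=1$, the first bound, and even $1/\sqrt{2K}$, has a verifier using $O(n^3)$ operations. For the second, take

$$s=\left\lceil\frac{K}{2\sqrt K+1}\right\rceil .$$

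Then $K(1+1/s)\le(\sqrt K+1)^2$, so Theorem 3 gives a verifier using $O(n^{\sqrt K/2+3})$ operations for every $K\ge2$. The next result is evidence that this cannot be reduced to polynomial time.

*Theorem 13 (Hardness at the Wang–Shim bound):* Let $p=\lceil\log_2N\rceil^{-2}$. Suppose that the bound $1/(\sqrt K+1)$ has a polynomial-time verifier. Then a planted clique of size $\lceil N^{2/5}\rceil$ in $\mathcal G(N,p)$ can be detected in polynomial time with vanishing error probability.

*Proof:* Let $K=\lceil N^{2/5}\rceil$ and $Z=A-p(J-I)$, where $A$ is the adjacency matrix. Choose a rational $\eta\in[2\delta,3\delta]$ and put $W=(2\eta/K)Z$. Report a clique if $\|W\|>1/2$, or if the verifier rejects the matrix constructed from (14).

If $T$ is a $K$-clique, then $a(T)=2\eta(1-p)(K-1)/K>c\eta$ for large $N$. By Lemmas 4 and 9, a clique is reported.

For $\mathcal G(N,p)$, with probability tending to one,

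$$\|Z\|=O(\sqrt N),\qquad\max_{|U|=K+1}\|Z_{UU}\|=O\big(\sqrt{K\log N}\big),$$

$$\max_{|T|=K}|\mathbf 1_T'Z\mathbf 1_T|=O\big(\sqrt{pK^3\log N}+K\log N\big)=o(K^{3/2}).$$

The first two estimates use the bound $\Pr\{\|Z_{UU}\|>C(\sqrt{|U|}+t)\}\le4e^{-t^2}$ [17, Corollary 4.4.8]. The third uses Bernstein's inequality. The maxima are handled by union bounds.

Hence $\|W\|=O(N^{-1/10})$, $\omega=O(\delta^2\sqrt{\log N})$, and $\max_T|a(T)|=o(\delta^2)$. By (15),

$$\delta_{K+1}\le\delta-(2-o(1))\delta^2<\frac{\delta}{1+\delta}<\frac1{\sqrt K+1},$$

so the verifier accepts. ■

The clique size here is polynomially below the spectral threshold $\sqrt{Np}$, and we know of no polynomial-time detector. This hardness assumption is separate from SPCH.

### B. Comparison with Earlier Tests

For unit-norm columns, let $\mu_1(K)=\max\|G_{Tj}\|_1$ over all pairs. Tropp's condition [5] is $\mu_1(K)+\mu_1(K-1)<1$. Since $\mu_1(K)\le\sqrt K\delta_{K+1}$, it verifies the bound $1/(2\sqrt K)$. The lazy algorithm of Koiran and Zouzias [8] computes $\delta_l$ for a smaller $l$ and uses $\delta_{K+1}\le K\delta_l/(l-1)$.

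One example shows the limits of both. Let $E_{i,K+1}=E_{K+1,i}=\kappa/K$ for $i\le K$, with all other entries zero and $1/2<\kappa<1$. Then $\delta_{K+1}=\kappa/\sqrt K$. The cumulative coherence sum is $\kappa(2-1/K)$, so that test rejects for large $K$. Also $\delta_l=\kappa\sqrt{l-1}/K$, so the lazy algorithm certifies (1) only when $l-1>\kappa^2(K+1)$. In contrast, Theorem 3 accepts with an $s$ that depends only on $\kappa$.

Other related work treats average-case certification of the RIP [9] and convex certificates for $\ell_1$ minimization [11], [12].

Several of our tools have earlier sources:

- The maximum of $\|g_T\|_2$ is the global 2-coherence of Yang and de Hoog [13].
- Enumerating a small set and completing it greedily is familiar from dense subgraph algorithms [14].
- The sweep in Lemma 6 follows the approach to low-rank sparse principal components in [15].
- Lemma 12 is a variant of Maurey's empirical method and of the sparse decomposition of Cai and Zhang [16].
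- Encoding a graph in a Gram matrix and padding by a direct sum follow [8]. The graph gap in Theorem 2 is due to [10].

## IV. Conclusion

In this paper, we determined, under SPCH, the cost of confirming the sharp recovery guarantee of OMP. Every matrix with $\delta_{K+1}<1/\sqrt{K+1}$ can be certified with $n^{O(\sqrt K)}$ operations, and any constant-factor margin below the limit makes certification polynomial. These upper bounds are unconditional, and the constants in Theorem 1 have not been optimized. The matching lower bound is conditional and applies at the limit itself. For intermediate bounds such as $1/(\sqrt K+1)$, we obtained an upper bound and evidence against polynomial time, but the optimal exponent remains open.
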